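# A Second-Order Data-Rate Theorem for Output Feedback Stabilization under Slow, Volume-Expanding Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bit rate needed to stabilize a switched linear system from sampled outputs when the controller receives all its information through a constant-rate channel. Let $h>0$ be the largest entropy of the modes and $\tau_a$ the average dwell time. We assume that the sampled modes are stabilizable and detectable, that $h$ is attained by a single hyperbolic mode with diagonalizable unstable part, and that some excursion from this mode expands its unstable volume faster than the mode itself does. If this mode has one unstable eigenvalue, the excursion has two switches, and the chatter bound is at least four, then the infimal rate is
$$
h+\frac{\log_2\tau_a+O(\log\log\tau_a)}{2\tau_a}\qquad(\tau_a\to\infty).
$$
For any number of unstable eigenvalues it is $h+\Theta(\log\tau_a/\tau_a)$, under a generic Lie-algebraic condition, zero-order hold, and a sufficiently large chatter bound. Worst-case volume growth is only $h+O(1/\tau_a)$, so it does not determine the data rate of these systems.

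## I. Introduction

A feedback loop closed over a digital channel receives finitely many bits per unit time. For a linear time-invariant plant, the infimal stabilizing rate equals the entropy of the plant, that is, the growth rate of its unstable volume [1]–[3]. If the plant switches among several modes, the channel may also have to carry information about the switches. It is then natural to ask how much rate they consume.

Liberzon [4] obtained sufficient conditions on the rate and the average dwell time for quantized state feedback. Wakaiki and Yamamoto [5] treated output feedback and observed that their condition trades data rate against average dwell time. Unknown disturbances were included in [6]. Berger and Jungers showed that no finite rate suffices in general under arbitrary unknown switching, and they gave finite sufficient rates for state feedback under positive average dwell time [7]. For a controller that knows the mode, they identified the minimal rate with a worst-case volume growth rate [8]. These works do not determine the optimal trade-off for unknown switching times.

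The difficulty is the following. A code working close to the entropy spends almost all its codewords on the unswitched dynamics, so a warning about a switch is expensive. An encoder might try to avoid warnings by enlarging its cells, delaying its reports, or describing several switches together. A converse must rule out all such strategies.

The objective of this paper is to find the trade-off for slow switching. Under the assumptions listed in the abstract, we determine the order of the excess of the rate over $h$. In the case of one unstable eigenvalue and a two-switch excursion, we also find its coefficient, which is independent of the plant. Each excursion then costs about $\log_2\tau_a$ bits, the number needed to say when it happened. To our knowledge, these are the first matching bounds on this excess. We keep the measurements used in [5], but we drop the minimum dwell time and count every transmitted bit, including those describing the mode.

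Our encoder uses zooming [10] and reserves a bit pattern as an alarm. The latter idea is due to Sabag, Kostina, and Hassibi [11], who used it for unbounded additive noise; see also [12]. The converse starts from the classical volume argument [1], [3]. Its new step shows that excursions at sufficiently separated times force disjoint sets of codewords. The resulting logarithm is analogous to the protocol information of Gallager [13].

Section II states the problem and the main result. Sections III and IV describe the zooming-out and zooming-in stages, and Section V establishes Lyapunov stability. Section VI proves the lower bounds. Section VII applies the result to the example of [5], and Section VIII concludes.

*Notation:* We write $\log=\log_2$. The Euclidean norm and its induced norm are $|\cdot|$ and $\|\cdot\|$, and $W^\dagger$ is the Moore–Penrose inverse of $W$. Outer Lebesgue measure is denoted by $\operatorname{vol}$. The letters $M$ and $c$ stand for large and small positive constants that may change from line to line. They depend only on the plant, the sampling period, and the chatter bound.

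## II. Output Stabilization at a Constant Data Rate

### A. Switched Systems and Information Structure

Consider
$$
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x, \tag{1}
$$
where $x(t)\in\mathbb R^n$ and $\sigma$ is right-continuous and piecewise constant, with values in a finite set $\mathcal P$. Let $\Phi_\sigma(t,s)$ be the transition matrix and $N_\sigma(t,s)$ the number of switches in $(s,t]$. We call $\sigma$ *admissible* if it has average dwell time $\tau_a$ and chatter bound $N_0$ [9]:
$$
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0). \tag{2}
$$

*Sampling:* The encoder measures $y(k\tau_s)$ and $\sigma(k\tau_s)$ for $k=0,1,\dots$, where $\tau_s>0$ is fixed.

*Quantization:* At time $k\tau_s$ it sends a packet of $\lfloor(k+1)R\tau_s\rfloor-\lfloor kR\tau_s\rfloor$ bits, which may depend on all measurements so far. The number $R$ is the data rate.

*Control:* The input is constant on $[k\tau_s,(k+1)\tau_s)$ and is determined by the packets received so far.

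A strategy is *stabilizing* if it has the following two properties.

- *Convergence to the origin:* $x(t)\to0$ for every $x(0)$ and every admissible $\sigma$.
- *Lyapunov stability:* $\sup_\sigma\sup_t|x(t)|\to0$ as $x(0)\to0$, where $\sigma$ ranges over the admissible signals.

For fixed $N_0$, let $R^*(\tau_a)$ be the infimum of the rates at which a stabilizing strategy exists.

### B. Main Result

Counting eigenvalues with multiplicity, define
$$
h_q=\frac1{\ln2}\sum_{\lambda\in\operatorname{spec}A_q}\max\{\operatorname{Re}\lambda,0\},\qquad
h=\max_q h_q,\qquad
\alpha=\frac1{\ln2}\max_q\max_{\lambda\in\operatorname{spec}A_q}\operatorname{Re}\lambda .
$$
Put $F_q=e^{A_q\tau_s}$ and $\bar B_q=\int_0^{\tau_s}e^{A_qs}B_q\,ds$.

**Assumption 2.1.** For every $q$, $(F_q,\bar B_q)$ is stabilizable and $(C_q,F_q)$ is detectable.

**Assumption 2.2.** We have $h>0$, and $h_p=h$ for exactly one mode $p$. The matrix $A_p$ has no eigenvalue on the imaginary axis, and its restriction to its unstable subspace is diagonalizable over $\mathbb C$.

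Assumption 2.2 is generic among plants with an unstable mode. Let $d$ be the dimension of the unstable subspace of $A_p$. We use coordinates $x=(x^+,x^-)$, $x^+\in\mathbb R^d$, in which $F_p=\operatorname{diag}(F_+,F_-)$, the matrix $F_-$ is Schur, and
$$
F_+=\operatorname{diag}(\nu_1,\dots,\nu_d)\,O,\qquad \nu_i>1, \tag{3}
$$
where $O$ is orthogonal and commutes with the diagonal factor.

An *excursion* is a switching signal $\omega$ on a finite interval $[0,L]$ that equals $p$ near both endpoints. Let $J$ be the upper-left $d\times d$ block of $\Phi_\omega(L,0)$. The excursion is *expanding* if
$$
|\det J|>2^{hL}.
$$
Adding or removing time in mode $p$ at either end does not affect this property. If the upper-left block of some $A_q$ has a larger trace than that of $A_p$, then a short visit to $q$ is an expanding excursion with two switches. The existence of an expanding excursion is an open condition, but it is not generic.

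**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and fix $N_0$. The following statements hold for all sufficiently large $\tau_a$.*

*(a) A stabilizing strategy exists whenever*
$$
R\ge h+\frac{(d\alpha/h)\log\tau_a+M\log\log\tau_a}{2\tau_a}.
$$

*(b) If $d=1$, there is an expanding excursion with two switches, and $N_0\ge4$, then*
$$
\left|R^*(\tau_a)-h-\frac{\log\tau_a}{2\tau_a}\right|\le\frac{M\log\log\tau_a}{\tau_a}.
$$

*(c) Suppose that there is an expanding excursion and that the Lie algebra generated by the matrices $A_q$ contains $\mathfrak{sl}(n,\mathbb R)$. There is an integer $j$, depending only on the plant and $\tau_s$, such that if $N_0\ge2j$, then*
$$
R^*(\tau_a)\ge h+\frac{\log\tau_a-M\log\log\tau_a}{j\tau_a}.
$$
*In this case $R^*(\tau_a)-h=\Theta(\log\tau_a/\tau_a)$.*

*The lower bounds remain valid if the encoder knows the entire past of $x$ and $\sigma$, and if we require only that the trajectories from some ball around the origin be uniformly bounded. The lower bound in (b) also allows arbitrary integrable inputs on each sampling interval.*

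The Lie-algebraic condition is generic when there are at least two modes. In case (b), the infimal average dwell time that can be handled at rate $h+\varepsilon$ is
$$
(1+o(1))\frac{\log(1/\varepsilon)}{2\varepsilon}\qquad(\varepsilon\downarrow0).
$$

To interpret the theorem, consider the worst-case volume growth rate
$$
H(\tau_a)=\limsup_{t\to\infty}\frac1t\sup_{\sigma\text{ admissible}}\ \max_{0\le i\le n}\log\|\wedge^i\Phi_\sigma(t,0)\|,
$$
where $\wedge^i$ is the $i$th exterior power. This is the average dwell-time analogue of the quantity in [8].

**Proposition 2.4.** *Under Assumption 2.2, $h\le H(\tau_a)\le h+M/\tau_a$. If the Lie-algebraic condition holds and no excursion is expanding, then $H(\tau_a)=h$ for all large $\tau_a$.*

*Proof.* The signal $\sigma\equiv p$ gives $H\ge h$. The dominant eigenvalue of $\wedge^de^{A_pt}$ is simple, so $\|\wedge^de^{A_pt}\|\le M2^{ht}$. For $(i,q)\ne(d,p)$ we have $\|\wedge^ie^{A_qt}\|\le M2^{(h-c)t}$. Multiplying these bounds between switches proves the first claim. It also shows that only $i=d$ matters for large $\tau_a$.

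The matrices $S=2^{-ht}\wedge^d\Phi_\sigma(t,0)$, with $\sigma$ and $t$ unrestricted, form a semigroup. Let $v$ be the wedge of the first $d$ coordinate vectors. If no excursion is expanding, then $|v^\top S_1SS_2v|\le1$ for all $S_1,S,S_2$ in the semigroup. Since $\mathfrak{sl}(n,\mathbb R)$ acts irreducibly on $\wedge^d\mathbb R^n$, the vectors $S_2v$ span this space and the covectors $v^\top S_1$ span its dual. Hence the semigroup is bounded. ∎

Thus, under the Lie-algebraic condition, an expanding excursion exists whenever arbitrarily slow switching raises $H$ above $h$. In cases (b) and (c), the data rate strictly exceeds $H(\tau_a)$ for all large $\tau_a$.

In Sections III–VI we rescale time so that $\tau_s=1$, write $\tau=\tau_a$, and take $\tau$ sufficiently large. Any $l$ consecutive packets then contain between $Rl-1$ and $Rl+1$ bits. Sections III–V prove part (a), so $R\ge h$ there.

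## III. Zooming-out Stage

The strategy operates in *rounds*. At the initial time $k_0$ of a round, the encoder and the controller share a scale $E>0$. For the analysis, put
$$
\rho=\max\{1,|x(k_0)|/E\}.
$$
We write $E'$ and $\rho'$ for the values in the next round. The start of the first round is specified in Section V.

The modes $q\ne p$ have spare rate, and a block code is enough for them.

**Lemma 3.1.** *There are an integer $l$ and finite sets $\mathcal U_q$, $q\ne p$, of input sequences of length $n$ with the following properties, where $D=l+2n$.*

1. *$2+\sum_{q\ne p}|\mathcal U_q|\le2^{hl-1}$.*
2. *For each $\hat x$ with $|\hat x|\le1$, some element of $\mathcal U_q$, applied in mode $q$ after $n+l$ zero inputs, gives $|x(D)|\le(1+|x(0)|)/4$ whenever $x(0)-\hat x$ is unobservable for $(C_q,F_q)$.*

*Proof.* Let $X_u$ and $X_s$ be the spectral subspaces of $F_q$ for $|\lambda|\ge1$ and $|\lambda|<1$. By Assumption 2.1, $X_u$ lies in the reachable subspace and $X_s$ contains the unobservable subspace. In particular, $x(0)$ and $\hat x$ have the same component in $X_u$.

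The possible images of this component under $F_q^{n+l}$ can be covered by $Ml^M2^{h_ql}$ balls of radius $1/(4\|F_q^n\|)$ with centers in $X_u$. For each center, put into $\mathcal U_q$ an input that steers it to zero in $n$ steps. The covering error contributes at most $1/4$ to $|x(D)|$. For large $l$, the component in $X_s$ contributes at most $|x(0)|/4$, and property 1 holds because $h_q<h$. ∎

We fix this $l$. Every round begins with $n+l$ zero inputs. From the first $n$ samples, the encoder computes
$$
q=\sigma(k_0),\qquad
\hat x=\begin{bmatrix}C_q\\ \vdots\\ C_qF_q^{n-1}\end{bmatrix}^{\dagger}
\begin{bmatrix}y(k_0)\\ \vdots\\ y(k_0+n-1)\end{bmatrix}.
$$
If no switch occurs during these samples, then $|\hat x|\le|x(k_0)|$ and $x(k_0)-\hat x$ is unobservable. The next $l$ packets carry one of the following messages.

- *Zoom out,* if $|\hat x|>E$. The input stays zero, the round ends at $k_0+D$, and $E'=2e^{D\max_q\|A_q\|}E$.
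- *Coarse,* if $|\hat x|\le E$ and $q\ne p$. The message identifies $q$ and the element of $\mathcal U_q$ for $\hat x/E$. The controller applies $E$ times this input, the round ends at $k_0+D$, and $E'=E/2$.
- *Zoom in,* if $|\hat x|\le E$ and $q=p$. The input stays zero until $k_0+D$, and the round continues as in Section IV.

**Lemma 3.2.** *In zooming-out and coarse rounds, $|x(t)|\le M\rho E$. A zooming-out round satisfies $\rho'\le\max\{1,\rho/2\}$, and it occurs only if $\rho>1$ or the round contains a switch. A coarse round with $N$ switches satisfies $\rho'\le M^N\rho$.*

*Proof.* These rounds have length $D$ and inputs bounded by $ME$. This proves the first claim, and also the last one when $N\ge1$. For $N=0$, Lemma 3.1 gives $|x(k_0+D)|/E'\le(1+\rho)/2\le\rho$. The claims on zooming out follow from the choice of $E'$ and from $|\hat x|\le|x(k_0)|$ in the absence of switches. ∎

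## IV. Zooming-in Stage

Let $\beta\in(0,\tau^{-1/2}]$ be a parameter to be chosen below, and assume
$$
(1-2/\tau)R\ge h+d\beta. \tag{4}
$$
Put $\ell=\lceil\log\tau\rceil$ and $E_t=2^{-\beta(t-k_0)}E$. A run of $\ell$ ones will serve as the alarm.

### A. Basic encoding and control method

The encoder computes the prediction
$$
\xi(k+1)=F_p\xi(k)+\bar B_pu(k),\qquad\xi(k_0)=\hat x .
$$
Let $k_*\le\infty$ be the first $k\ge k_0$ at which $\sigma(k)\ne p$ or $y(k)\ne C_p\xi(k)$.

From time $k_0+D$ on, both sides maintain a box in $\mathbb R^d$. Initially it is a cube centered at zero with edge $M_1E_{k_0+D}$, where the constant $M_1$ is large enough for the cube to contain $\xi^+(k_0+D)$.

Each bit cuts the box across a longest edge, with ties broken by a fixed rule. Define
$$
\pi_s=2^\ell-2^s\qquad(0\le s\le\ell).
$$
Suppose that the bits sent since $k_0+D$ end in exactly $s<\ell$ ones. Then the parts labeled $0$ and $1$ have lengths in the ratio $\pi_0:\pi_{s+1}$. For $s=\ell-1$, part $0$ is the whole box and part $1$ is empty.

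At times $k<k_*$, the encoder sends the label of a part containing $\xi^+(k)$. It therefore never sends $\ell$ consecutive ones. At times $k\ge k_*$, it sends only ones. Both sides retain the part indicated by each bit.

After processing packet $k$, the controller applies $u(k)=K\zeta(k)$. Here $\zeta(k)$ is the center of the box, $F_++\bar B_p^+K$ is Schur, and $\bar B_p^+$ consists of the first $d$ rows of $\bar B_p$. Both sides then map the box by $z\mapsto F_+z+\bar B_p^+u(k)$. By (3), the image is a box whose $i$th edge is multiplied by $\nu_i$.

When the $\ell$th consecutive one arrives, the controller ignores the rest of the packet and applies zero. The round ends at the next sampling time $k'$, and
$$
E'=\Gamma E_{k'},\qquad \Gamma=(\log\tau)^{M_0}\tau^{\alpha/h}. \tag{5}
$$
The constant $M_0$ is chosen in Lemma 4.2.

### B. Size of the quantization region

**Lemma 4.1.** *Whatever bits are sent, the edges of the box, its center, and the input are bounded by $ME_k$ until the round ends.*

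*Proof.* For $s<\ell$ we have $\pi_0+\pi_{s+1}=2\pi_s-1$ and $2^{\ell-1}\le\pi_s<2^\ell$. A cut that changes $s$ to $s'<\ell$ thus retains a fraction satisfying
$$
\frac14\le\frac{\pi_{s'}}{2\pi_s-1}\le\frac{\pi_{s'}}{\pi_s}\cdot\frac1{2-2^{1-\ell}} .
$$
The ratios $\pi_{s'}/\pi_s$ telescope, and $\log(2-2^{1-\ell})\ge1-2/\tau$. Hence $b$ consecutive cuts lower the logarithm of the volume by at least $(1-2/\tau)b-1$.

Let $g_i$ be the logarithm of the ratio of the $i$th edge to $M_1E_k$. Initially $g_i=0$. Each time step raises $g_i$ by $\log\nu_i+\beta>0$, and these increments sum to $h+d\beta$. Each cut lowers a largest $g_i$ by at most $2$. By (4), the cuts between two moments separated by $\Delta$ time steps lower $\sum_ig_i$ by at least
$$
(h+d\beta)(\Delta-1)-2.
$$

Consider a cut made when $\max_ig_i>0$, and go back to the last moment at which all $g_i\le0$. Let $\mathcal I$ be the set of edges cut since then, including by the present cut. All these cuts were applied to edges with $g_i>0$. Immediately after the present cut, we therefore have
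$$
g_i>-2\quad(i\in\mathcal I),\qquad \sum_{i\in\mathcal I}g_i\le h+d\beta+2 .
$$
So the edge just cut, which was a longest one, had $g_i\le M$. At least one cut occurs in any $\lceil2/h\rceil$ consecutive samples. Hence $g_i\le M$ at all times.

Finally, the cuts of packet $k$ move the center by at most $ME_k$, and each time step multiplies it by a Schur matrix. Since $\beta$ is small, $|\zeta(k)|\le ME_k$. ∎

### C. Effect of switching

**Lemma 4.2.** *If $M_0$ is large enough, then throughout a zooming-in round, including its final time,*
$$
|x(t)|\le\Gamma M^{N_\sigma(t,k_0)}\rho E_t. \tag{6}
$$
*If the round ends, then it contains a switch out of mode $p$.*

*Proof.* For $k_0+D\le k\le k_*$, the vector $\xi^+(k)$ lies in the box before the cuts at time $k$. Lemma 4.1 and the stability of $F_-$ give $|\xi(k)|\le ME_k$ for all $k_0\le k\le k_*$.

Let $e=x-\xi$, so that $|e(k_0)|\le2\rho E$. Choose $\Lambda_p$ and a norm $|\cdot|_o$ in which $F_p-\Lambda_pC_p$ is a strict contraction. For $k<k_*$ we have $\sigma(k)=p$ and $C_pe(k)=0$. If $(k,k+1]$ contains no switch, then
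$$
e(k+1)=(F_p-\Lambda_pC_p)e(k),
$$
and $|e(k)|_o/E_k$ does not increase. Otherwise $|e(k+1)|_o\le M(|e(k)|_o+E_k)$. It follows that
$$
|x(t)|\le M^{1+N_\sigma(t,k_0)}\rho E_t\qquad(k_0\le t\le k_*). \tag{7}
$$

After $k_*$, the round lasts at most $\Delta=\ell/h+M$ time units. This period contains at most $N_0+1$ switches. Since $\|e^{A_qs}\|\le M(1+s)^n2^{\alpha s}$, every transition matrix within it has norm at most
$$
\bigl(M(1+\Delta)^n\bigr)^{N_0+2}2^{\alpha\Delta}\le(\log\tau)^M\tau^{\alpha/h}.
$$
The input is bounded by $ME_{k_*}$, and $\beta\Delta\le1$. Variation of constants and (7) now give (6).

If the round contains no switch, then $e$ stays unobservable and $k_*=\infty$. A round that ends must therefore contain a switch, and its first switch leaves $p$. ∎

### D. Convergence to the origin

We now choose
$$
\beta=\frac{\frac12\log\Gamma+\log\log\tau}{\tau}. \tag{8}
$$
By (5), the rate condition in Theorem 2.3(a) implies (4).

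**Lemma 4.3.** *Suppose that the first round starts at $k_1$ with values $E_{\rm in}$ and $\rho_{\rm in}$. There is $M_\tau$, independent of $k_1$, $x(0)$, and the admissible signal, such that*
$$
|x(t)|\le M_\tau\,\rho_{\rm in}^M E_{\rm in}\,2^{-(t-k_1)/\tau}\qquad(t\ge k_1). \tag{9}
$$

*Proof.* Put $N=N_\sigma(t,k_1)$ and consider the rounds completed by time $t$. By Lemmas 3.2 and 4.2, the nonnegative integer $\lceil\log\rho\rceil$ increases in each round by at most $M$ times the number of switches in that round. It decreases in every zooming-out round without a switch. Hence both the current value of $\log\rho$ and the number of zooming-out rounds are at most $\lceil\log\rho_{\rm in}\rceil+MN$.

Two switches out of $p$ are separated by a switch into $p$. By Lemma 4.2, at most $(N+1)/2$ zooming-in rounds have been completed.

Apart from the decay $2^{-\beta}$ per unit time, the scale is multiplied by at most $1$ in a coarse round, $M$ in a zooming-out round, and $\Gamma$ in a zooming-in round. Applying Lemma 3.2 or (6) to the current round, we obtain
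$$
|x(t)|\le M\Gamma^{3/2}\rho_{\rm in}^ME_{\rm in}\,(M\Gamma^{1/2})^N\,2^{-\beta(t-k_1)} .
$$
Now use (2) and note that, by (8), $M\Gamma^{1/2}2^{-\beta\tau}=M/\log\tau\le1/2$. ∎

## V. Lyapunov Stability

It remains to start the first round. Initially the input is zero. The encoder sends zeros until the first sampling time $k_w$ at which $|y(k_w)|>2^{-k_w}$. It then sends a one in the first available bit, and the first round starts at the following sampling time $k_1\le k_w+M$.

Choose $\Lambda_q$ so that each $F_q-\Lambda_qC_q$ is Schur. For $k<k_w$, write
$$
x(k+1)=S_kx(k)+v_k.
$$
If $\sigma=q$ on $[k,k+1]$, we take $S_k=F_q-\Lambda_qC_q$ and $v_k=\Lambda_qy(k)$. Otherwise we take $S_k=\Phi_\sigma(k+1,k)$ and $v_k=0$. Then $|v_k|\le M2^{-k}$. For some constant $c_0\in(0,1)$ and all large $\tau$,
$$
\|S_{k-1}\cdots S_i\|\le M^{1+N_\sigma(k,i)}2^{-2c_0(k-i)}\le M2^{-c_0(k-i)} .
$$
Therefore
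$$
|x(t)|\le M(1+|x(0)|)2^{-c_0t}\qquad(t\le k_1). \tag{10}
$$
We set $E_{\rm in}=2^{-c_0k_1}$. Convergence follows from (10) if $k_w=\infty$, and from (9) otherwise.

Now let $|x(0)|\le1$. Before $k_1$ we also have $|x(t)|\le2^{Mt}|x(0)|$. Together with (10), this shows that $\sup_{t\le k_1}|x(t)|\to0$ as $x(0)\to0$. It also shows that $k_1\to\infty$. Both limits are uniform in $\sigma$. Finally, (10) gives $\rho_{\rm in}\le M$, so (9) bounds the remaining trajectory by a fixed multiple of $2^{-c_0k_1}$. This proves Theorem 2.3(a). ∎

If $d=1$, then $\alpha=h$, because no eigenvalue of any $A_q$ has real part above $h_q\ln2$. The upper bound in part (b) follows.

## VI. Lower Bound on the Data Rate

We treat cases (b) and (c) together and put $a=2^h=|\det F_+|$. In case (b), inputs may be arbitrary integrable functions. In case (c), they are constant between samples. We have $n\ge2$, since a scalar plant has no expanding excursion.

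### A. Excursions with adjustable switching times

We use a family of excursions $\omega_\theta$, $\theta\in\Theta$, on a common interval $[0,L]$ with integer $L$. They have $j$ switches each and differ only on $(0,1)$. One member $\omega_{\theta_*}$ is expanding. Let $[J\ \ G]$ be the first $d$ rows of its transition matrix.

For an initial state $x$ and an input $u$ on $[0,1)$, let $\psi(\theta)$ be the value of $x^+(L)$ under $\omega_\theta$, with zero input after time $1$. Thus
$$
\psi(\theta_*)=Jx^++Gx^-+(\text{a term depending only on }u). \tag{11}
$$
Put $I(x,u)=\psi(\Theta)$.

**Lemma 6.1.** *There are such a family and a function $r(x,u)\ge0$ with the following properties, where $z=x-x'$.*

*In case (b), $j=2$, the set $I(x,u)$ is an interval of length $r(x,u)$, and*
$$
|(J-a^L)z^++Gz^-|\le M\bigl(r(x,u)+r(x',u)\bigr). \tag{12}
$$
*In case (c), $I(x,u)$ contains the ball of radius $r(x,u)$ around $\psi(\theta_*)$, and*
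$$
|z|\le M\bigl(r(x,u)+r(x',u)\bigr). \tag{13}
$$

*Proof. Case (b).* Place the expanding excursion so that it visits a mode $q$ on $[\theta_*,\theta_2)$, with $\theta_*\in(0,1)$, and take $L>\theta_2+1$. Let the first switching time vary over a short compact interval $\Theta$ around $\theta_*$. Then $\psi$ is continuous, and we let $r$ be the length of its range. The part of $\psi(\theta)$ that depends on $x$ is $\varphi_\theta x$, where
$$
\varphi_\theta=[1\ \ 0]\,e^{A_p(L-\theta_2)}e^{A_q(\theta_2-\theta)}e^{A_p\theta}.
$$
Subtracting the two responses cancels the input, so
$$
|(\varphi_\theta-\varphi_{\theta_*})z|\le r(x,u)+r(x',u)\qquad(\theta\in\Theta).
$$
Since $\varphi_\theta$ is analytic on $\mathbb R$, the row $\varphi_{\theta_2}-\varphi_{\theta_*}$ is a finite linear combination of the rows $\varphi_\theta-\varphi_{\theta_*}$ with $\theta\in\Theta$. As $\varphi_{\theta_2}=[a^L\ \ 0]$, we obtain (12).

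*Case (c).* Define the subspace
$$
\mathcal E=\{(x,u):A_qx+B_qu=0\text{ for all }q\}.
$$
Fix $u$. Let $\mathfrak g$ be the Lie algebra generated by the vector fields $f_q(x)=A_qx+B_qu$, and let $\mathfrak g'=[\mathfrak g,\mathfrak g]$. We claim that $\mathfrak g'$ spans $\mathbb R^n$ at $x$ whenever $(x,u)\notin\mathcal E$.

The linear parts of $\mathfrak g'$ form $\mathfrak{sl}(n,\mathbb R)$. The constant fields in $\mathfrak g'$ form an invariant subspace, which is $\mathbb R^n$ or $\{0\}$. In the first case the claim is clear. In the second, $\mathfrak g'$ is semisimple, and by Whitehead's lemma its fields have a common zero $x_\circ$. They are then the fields $X(x-x_\circ)$ with $X\in\mathfrak{sl}(n,\mathbb R)$, which span $\mathbb R^n$ at every $x\ne x_\circ$. Their brackets with $f_q$ belong to $\mathfrak g'$ and so vanish at $x_\circ$. Thus $Xf_q(x_\circ)=0$ for all $X$, which gives $(x_\circ,u)\in\mathcal E$. The claim follows.

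We use the following theorem of Sussmann and Jurdjevic [14]. If the derived algebra of a family of complete analytic vector fields spans $\mathbb R^n$ at $x$, then for every $t>0$ the set reachable from $x$ at exactly time $t$, with finitely many switches, has nonempty interior. There are countably many mode sequences. By Sard's theorem, for each $(x,u)\notin\mathcal E$ there is therefore an arbitrarily short signal whose endpoint has rank $n$ as a function of its switching times.

Next we find one signal that works for all such $(x,u)$, in the spirit of [15]. Start with mode $p$ for a short time. For the signal built so far, the pairs $(x,u)$ at which the rank is less than $n$ form a real algebraic set. Suppose that this set contains a pair outside $\mathcal E$. The corresponding endpoint, paired with $u$, is also outside $\mathcal E$, because the flows are injective and fix $\mathcal E$ pointwise. Append a short signal that has full rank there. Appending never lowers the rank, so the algebraic set strictly decreases. By Hilbert's basis theorem the process stops, and the total duration can be made arbitrarily small.

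Substitute the resulting signal for an initial part of an expanding excursion of integer length. If this part is short enough, the excursion remains expanding. Let $\theta_*$ be the vector of switching times varied above, and let $\Theta$ be a small closed ball around it. Then $\psi$ has rank $d$ at $\theta_*$ whenever $(x,u)\notin\mathcal E$.

The difference $\psi(\theta)-\psi(\theta_*)$ is linear in $(x,u)$ and vanishes on $\mathcal E$. The inverse function theorem and compactness of the unit sphere of $\mathcal E^\perp$ give the required ball, with $r=c\operatorname{dist}((x,u),\mathcal E)$. Since $A_p$ is invertible, $|z|\le M\operatorname{dist}((z,0),\mathcal E)$, which proves (13). ∎

### B. Volume and diameter of the uncertainty sets

Assume $N_0\ge2j$ and put
$$
\varepsilon=\frac{\log\tau-3\log\log\tau}{j\tau}. \tag{14}
$$
Suppose that a strategy of rate $R\le h+\varepsilon$ keeps all trajectories with $|x(0)|<\delta$ and admissible $\sigma$ uniformly bounded. We derive a contradiction once $\tau$ exceeds a threshold that does not depend on the strategy or on $\delta$.

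A *history* of length $k$ is a pair $(x(0),\sigma|_{[0,k]})$ with $|x(0)|<\delta$ and $\sigma$ admissible. We let packet $k$ be an arbitrary function of the history. The *word* of the history is the list of packets $0,\dots,k$. It determines the input on $[0,k+1)$. A word has at most $2\cdot2^{\varepsilon l}a^l$ extensions by $l$ packets.

For a set $\mathcal S$ of histories of length $k$, let $\mathcal S[w]$ be the set of values $x^+(k)$ of its members with word $w$. Define its *size* by
$$
\mu(\mathcal S)=\sum_w\operatorname{vol}\mathcal S[w].
$$
*Idling* means continuing a history in mode $p$. One idle step applies $F_+$ and a translation to each $\mathcal S[w]$, and then distributes the image among the longer words. By subadditivity, it multiplies the size by at least $a$.

Similarly, continue every member of $\mathcal S$ by every $\omega_\theta$, and call the resulting set $\mathcal S'$. Let $Y_w$ be the union of the sets $I(x,u)$ over the members of $\mathcal S$ with word $w$, where $x$ is the current state and $u$ is the input on the next sampling interval. The excursions agree after their first interval, so later inputs contribute a translation that depends only on the final word. Hence
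$$
\mu(\mathcal S')\ge\sum_w\operatorname{vol}Y_w. \tag{15}
$$

Call a history of length $k$ *rested* if $\sigma(k)=p$ and $N_\sigma(k,s)\le(k-s)/\tau$ for all $s<k$. Continuing a rested history with $i\le N_0$ switches preserves (2). If the continuation ends in mode $p$, then $\lceil i\tau\rceil$ further idle steps make it rested again.

Let $v^*$ be the supremum of $\operatorname{vol}\mathcal S[w]$ over all lengths, words, and sets $\mathcal S$ of rested histories. Histories of length zero show that $v^*>0$, and boundedness gives $v^*<\infty$. After multiplying $x$ and $u$ by a common constant, we may assume $v^*=1$.

**Lemma 6.2.** *Let $i\in\{1,2\}$. Suppose that the members of $\mathcal S$ have length $k+l$, share their word at time $k$, and are obtained from rested histories by idling and at most $i$ complete excursions $\omega_\theta$. Then*
$$
\mu(\mathcal S)\le4\cdot2^{\varepsilon l}a^l\left(\frac{\tau}{\log^3\tau}\right)^i .
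$$

*Proof.* Idle for $l'=\lceil ij\tau\rceil$ steps. The histories become rested, so each word contributes at most $1$ to the size. Thus
$$
a^{l'}\mu(\mathcal S)\le2\cdot2^{\varepsilon(l+l')}a^{l+l'}.
$$
By (14), $2^{\varepsilon l'}\le2(\tau/\log^3\tau)^i$. ∎

Call a history *simple* if it is obtained from a rested history by idling and at most one complete excursion $\omega_\theta$. A further excursion is still allowed, and this limits the distance between simple histories that share a word.

**Lemma 6.3.** *Suppose that two simple histories of length $k$ have the same word after $n$ further idle steps. Then the difference $z$ of their states at time $k$ satisfies*
$$
|z^+|\le M\tau^2,\qquad |GF_-^iz^-|\le M\tau^22^{-ci}\quad(i\ge0). \tag{16}
$$

*Proof.* Continue a single simple history by all $\omega_\theta$. Inequality (15) and Lemma 6.2, with $i=2$ and $l=L$, give $\operatorname{vol}I(x,u)\le M\tau^2$. Hence $r(x,u)\le M\tau^2$ for every simple history. In case (c), (16) follows from (13).

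In case (b), apply (12) after $i$ idle steps to obtain
$$
|(J-a^L)a^iz^++GF_-^iz^-|\le M\tau^2\qquad(0\le i<n).
$$
Let $\chi$ be the characteristic polynomial of $F_-$, which has degree $n-1$. Combining these expressions with the coefficients of $\chi$ eliminates $z^-$ and gives
$$
|(J-a^L)\chi(a)z^+|\le M\tau^2.
$$
Since $|J|>a^L$ and $\chi(a)\ne0$, the first bound follows. Consequently $|GF_-^iz^-|\le M\tau^2$ for $i<n$. This sequence satisfies the linear recurrence with characteristic polynomial $\chi$, whose roots lie in the open unit disk. The second bound follows. ∎

### C. Expansion caused by one excursion

Choose a set $\mathcal N_0$ of rested histories with a common length, a common word, and size greater than $1/2$. From now on we count time from the end of these histories. Let $\mathcal N_k$ be obtained from $\mathcal N_0$ by $k$ idle steps, and call its words *nominal*.

Put $T=\lfloor\tau/\log\tau\rfloor$. Since $\varepsilon T\le1$, there are at most $4a^k$ nominal words at time $k\le T$. Let $\mathbb B\subset\mathbb R^d$ be the open ball of radius $\tau^{-2}$ around zero, and define
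$$
V_k=\sum_w\operatorname{vol}(\mathcal N_k[w]+\mathbb B).
$$
Group the histories with word $w$ according to their next $n$ packets under idling. By Lemma 6.3, $\mathcal N_k[w]$ is a union of at most $M$ sets of diameter at most $M\tau^2$. Since also $V_k\ge\mu(\mathcal N_k)$, we have
$$
\tfrac12\le a^{-k}V_k\le M\tau^{2d}\qquad(0\le k\le T). \tag{17}
$$

Let $\mathcal K_k$ consist of all continuations of $\mathcal N_k$ by an excursion $\omega_\theta$. Define $\eta>0$ by $|\det J|=(1+3\eta)a^L$.

**Lemma 6.4.** *For $T/2\le k\le T$, we have $\mu(\mathcal K_k)\ge(1+2\eta)a^LV_k$.*

*Proof.* Fix a nominal word $w$ at time $k$. Apply Lemma 6.3 at time $0$ to any two members of $\mathcal N_k$ with this word. Their state difference $z$ at time $k$ satisfies
$$
|Gz^-|\le M\tau^22^{-cT/2}\le\tau^{-2}. \tag{18}
$$
By (11), there is a vector $t_w$ such that, for each of these histories, the set $J(x^++\mathbb B)+t_w$ lies within distance $M\tau^{-2}$ of $\psi(\theta_*)$.

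First consider the histories with $r<1/\tau$. By (12) and (18), or by (13), their values $x^+$ form a set of diameter at most $M/\tau$. They contribute at most $M/\tau$ to the volume of $J(\mathcal N_k[w]+\mathbb B)$.

Next consider the histories with $r\ge1/\tau$. In case (c), the sets $J(x^++\mathbb B)+t_w$ are contained in $Y_w$. In case (b), they lie in the $M\tau^{-2}$-neighborhood of a union of intervals contained in $Y_w$. Every component of that union has length at least $1/\tau$, so the neighborhood has measure at most $(1+M/\tau)\operatorname{vol}Y_w$.

In both cases,
$$
|\det J|\operatorname{vol}(\mathcal N_k[w]+\mathbb B)\le(1+M/\tau)\operatorname{vol}Y_w+M/\tau .
$$
There are at most $4a^k\le8V_k$ nominal words. Summing over them and using (15), we obtain $\mu(\mathcal K_k)\ge(|\det J|-M/\tau)V_k$. ∎

### D. Excursions at different times

Let $m=\lceil M_2\log\tau\rceil$, where $M_2$ is a sufficiently large constant.

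**Lemma 6.5.** *Let $k_1$ be an integer with $[k_1,k_1+3m]\subset[T/2,T]$. There are $k\in[k_1,k_1+m-L]$ and $\mathcal Q\subset\mathcal K_k$ such that*
$$
\mu(\mathcal Q)\ge\tfrac{\eta}{2}a^{k+L},
$$
*and no idle continuation of a member of $\mathcal Q$ has a nominal word at time $k_1+3m$.*

*Proof.* By (17), the quantity $a^{-k}V_k$ cannot grow by more than the factor $1+\eta$ in each of $\lfloor m/L\rfloor$ consecutive steps of length $L$. Hence some $k\in[k_1,k_1+m-L]$ satisfies
$$
V_{k+L}\le(1+\eta)a^LV_k .
$$
Let $\mathcal Q$ consist of the members of $\mathcal K_k$ for which
$$
x^+(k+L)\notin\mathcal N_{k+L}[w]+\mathbb B,
$$
where $w$ is the word of that member. Lemma 6.4 and (17) give
$$
\mu(\mathcal Q)\ge\mu(\mathcal K_k)-V_{k+L}\ge\eta a^LV_k\ge\tfrac\eta2a^{k+L}.
$$

Suppose that an idle continuation of a member of $\mathcal Q$ shares its word with a member of $\mathcal N_{k_1+3m}$. At time $k+L$, their unstable components differ by at least $\tau^{-2}$. After that time, both are in mode $p$ and receive the same input. At time $k+L+m$, the difference is therefore at least
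$$
(\min_i\nu_i)^m\tau^{-2}\ge\tau^3.
$$
Since $k+L+m+n\le k_1+3m$, this contradicts Lemma 6.3. ∎

*Proof of the lower bounds in Theorem 2.3.* The interval $[T/2,T]$ contains at least $c\tau/\log^2\tau$ consecutive blocks of length $3m$. Take the set $\mathcal Q$ of Lemma 6.5 for each block and idle it until time $T$. Each resulting set has size at least $\eta a^T/2$.

Sets from different blocks have no word in common. Indeed, at the end of the earlier block, every word of the later set is nominal and no word of the earlier set is. Their sizes therefore add, and their union $\mathcal S$ satisfies
$$
\mu(\mathcal S)\ge c\,a^T\frac{\tau}{\log^2\tau}.
$$
On the other hand, each member of $\mathcal S$ extends a member of $\mathcal N_0$ by idling and one excursion. Lemma 6.2, with $i=1$ and $l=T$, gives
$$
\mu(\mathcal S)\le8\,a^T\frac{\tau}{\log^3\tau}.
$$
These inequalities are incompatible for large $\tau$. Hence no strategy of rate at most $h+\varepsilon$ keeps the trajectories from a ball uniformly bounded. In particular, none is Lyapunov stable, and $R^*\ge h+\varepsilon$. By (14), this proves (c) and, with $j=2$, the lower bound in (b). ∎

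**Remark 6.6.** The proof uses only idling and the excursions $\omega_\theta$. We may therefore restrict all histories to signals built from them, which gives two variants.

1. If the visit to mode $q$ in case (b) lasts longer than $\tau_s$, then $\Theta$ can be chosen so that all switches are more than $\tau_s$ apart. Part (b) then also holds under the dwell-time assumption of [4], [5].
2. If the expanding excursion is shorter than $\tau_s$, then all its switches can be placed between two samples. The lower bounds then hold even if the controller receives every $\sigma(k\tau_s)$ free of charge, because these samples all equal $p$.

## VII. Numerical Example

Consider the plant of [5]:
$$
A_1=\begin{bmatrix}0&-1\\-1&-2\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\-1\end{bmatrix},\quad
C_1=\begin{bmatrix}1&1\end{bmatrix},
$$
$$
A_2=\begin{bmatrix}1&2\\-2&-1\end{bmatrix},\quad
B_2=\begin{bmatrix}-2\\1\end{bmatrix},\quad
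C_2=\begin{bmatrix}1&-1\end{bmatrix},
$$
with $\tau_s=0.5$. Both modes are controllable and observable, and their eigenvalues are $-1\pm\sqrt2$ and $\pm i\sqrt3$. The sampling period is not pathological. Assumptions 2.1 and 2.2 thus hold with $p=1$, $d=1$, and $h=(\sqrt2-1)/\ln2\approx0.5976$.

The matrix $A_1$ is symmetric, and its unit unstable eigenvector $v$ is proportional to $[1\ \ \ 1-\sqrt2]^\top$. From $A_2^2=-3I$ and $v^\top A_2v=1/\sqrt2$, we obtain
$$
v^\top e^{A_2s}v=\cos(\sqrt3s)+\frac{\sin(\sqrt3s)}{\sqrt6}.
$$
At $s=0.1$ this is about $1.055$, whereas $2^{hs}\approx1.042$. A visit of length $0.1$ to mode 2 is therefore expanding. For every fixed $N_0\ge4$, Theorem 2.3(b) gives
$$
R^*(\tau_a)=\frac{\sqrt2-1}{\ln2}+\frac{\log\tau_a}{2\tau_a}+O\!\left(\frac{\log\log\tau_a}{\tau_a}\right).
$$
The logarithmic term appears although mode 2 has zero entropy. By Remark 6.6, giving the sampled mode to the controller does not remove it. If instead $\tau_s=0.05$ and all bits are counted, the same formula holds even for signals with dwell time $\tau_s$.

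## VIII. Concluding Remarks

We have studied the trade-off between a constant data rate and a large average dwell time for plants with a single dominant mode and an expanding excursion. Under the hypotheses of Theorem 2.3(b) or (c), the excess rate has order $\log\tau_a/\tau_a$, while volume growth accounts for at most order $1/\tau_a$. In case (b), the coefficient is exactly $1/2$.

We have not determined the coefficient for several unstable eigenvalues, nor the optimal excess rate for plants without an expanding excursion. The lower bounds do not cover channels that constrain only the long-run average rate and allow unbounded bursts. Finally, our encoder tests noise-free outputs for exact agreement with a prediction, so measurement noise would require a different test.
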